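# The Computational Threshold for Clustering from General Pairwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that n nodes form hidden clusters of size at least K, and that each pair of nodes carries a label with law μ inside clusters and ν across them. We identify the divergence that governs efficient recovery, with no assumption on μ and ν. For polynomially large K, we recover all clusters in polynomial time once $K^2\int(\mu-\nu)^2/(K\mu+(n-K)\nu)\ge1+\epsilon$, under an information condition that is necessary up to a constant. For $K\ge n^{1/2+\epsilon}$, the constant 1 is optimal among estimators of low coordinate degree. For $K\le\sqrt n$ a fractional version of this divergence takes over, and our bounds match up to polylogarithmic factors. The results improve the main theorem of Lim, Chen and Xu (2017) by factors that can be polynomial in n.

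**Keywords:** graph clustering, labeled stochastic block model, Kesten–Stigum threshold, low-degree lower bounds, time-varying graphs

## 1. Introduction

The data attached to a pair of nodes in a network may be a measurement, a category, or an entire history of contacts. Lim, Chen and Xu (2017) treat all such data as labels, drawn from one distribution μ within clusters and from another distribution ν between clusters. They turn labels into weights and solve a semidefinite program. Their main theorem, applied with suitable weights, gives exact recovery when

$$\Delta:=\int\frac{(\mu-\nu)^2}{\mu+\nu}\ \ge\ c\,\frac{n\log n}{K^2},\tag{1}$$

where K is the minimum cluster size. For two equal clusters this has the optimal order.

With many clusters, however, a node sees far more samples from ν than from μ. A label that is rare under ν is then worth much more than the symmetric quantity Δ indicates. Put $r=n/K$ and define

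$$\Lambda_\theta:=K\int\frac{(\mu-\nu)^2}{\max(\mu,\nu)^{1-\theta}\,(\mu+(r-1)\nu)^{\theta}},\qquad \Lambda:=\Lambda_{\theta_*},\quad\theta_*:=\min\Big\{1,\frac{\log K}{\log r}\Big\}.\tag{2}$$

In this paper we show that Λ locates the computational threshold for every pair (μ, ν). For $K\ge n^{1/2+\epsilon}$ the threshold is exactly Λ = 1, and for smaller K it is within polylogarithmic factors of Λ = 1. Above the threshold we give algorithms that allow arbitrary unknown cluster sizes. Below it we prove that all estimators of low coordinate degree fail. We also weaken the conditions under which the original semidefinite program succeeds by itself.

### 1.1 Related Work

For two clusters, $\Lambda_1=1$ is the labeled Kesten–Stigum threshold proposed by Heimlicher et al. (2012). Stephan and Massoulié (2020) achieve partial recovery above it. Jog and Loh (2015), Yun and Proutière (2016), Xu et al. (2020) and Avrachenkov et al. (2020) study the information limits of labeled models. They obtain sharp constants there, which we do not pursue, but their efficient algorithms are analyzed for a bounded number of clusters. Kunisky (2024) proves coordinate-degree lower bounds for general labels, for testing with a fixed number of clusters.

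The closest work with many clusters concerns unweighted graphs. Chen and Xu (2016) analyze convex relaxations up to constants, and Guo et al. (2026) find sharp tightness conditions for logarithmically many balanced clusters. Chin et al. (2025) achieve partial recovery in sparse balanced models above the Kesten–Stigum threshold, and prove a matching low-degree bound for $r\le n^{1/2-\epsilon}$. That bound requires the in-cluster edge probability to be at least a constant multiple of the cross-cluster one, an assumption they ask to remove. They also propose a new threshold for $r>\sqrt n$, which Carpentier et al. (2025a,b) confirm up to logarithmic factors. Definition (2) extends these graph thresholds to all label distributions, and our lower bound needs no assumption on likelihood ratios.

We borrow several tools. Self-avoiding walks with color coding follow Massoulié (2014), Hopkins and Steurer (2017) and Alon et al. (1995). Peeling large clusters follows Ailon et al. (2013), the use of Grothendieck's inequality follows Guédon and Vershynin (2016), and the caterpillars come from Bhaskara et al. (2010). The lower bound is set in the framework of Schramm and Wein (2022) and uses the dual method of Sohn and Wein (2025). Its new ingredients are a nearly lossless decomposition of general labels and a recursive certificate that tolerates vanishing likelihoods.

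## 2. Problem Setup and Algorithms

The nodes are partitioned into clusters of size at least K, where $2\le K\le n/2$. Thus $r=n/K$ bounds the number of clusters. Let $Y^*_{ij}$ be 1 if i and j share a cluster and 0 otherwise. The labels $L_{ij}=L_{ji}$, $i<j$, are independent, with law μ if $Y^*_{ij}=1$ and law ν otherwise.

The laws $\mu\ne\nu$ live on any measurable space. We identify them with densities under a common base measure and set 0/0 = 0. The algorithms know K, μ and ν, and evaluate densities and the required integrals at unit cost. Directly from (2),

$$\frac{K\Delta}{r-1}\le\Lambda_1\le\Lambda_\theta\le2K\min(\Delta,1),\qquad 0\le\theta\le1.\tag{3}$$

Given a weight matrix W, the program of Lim et al. (2017) is

$$\max\ \langle W,Y\rangle\quad\text{s.t.}\quad Y\succeq0,\quad0\le Y_{ij}\le1.\tag{4}$$

We use it to turn a rough candidate set into an exact cluster. Let $A_{ij}=\frac{\mu-\nu}{\mu+\nu}(L_{ij})$ and $A_{ii}=\Delta/2$. Define the majority map $\Psi(S)=\{i:\sum_{j\in S}A_{ij}>0\}$.

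**Procedure Complete(S)**, with parameter $\gamma\in(0,1]$.

1. Solve (4) on the nodes of S with weights A, obtaining $\hat Y$.
2. For each $i\in S$ form $S'=\{j:\hat Y_{ij}>1/2\}$. Keep it if $|S'|\ge\gamma K/2$ and $\sum_{j,l\in S'}A_{jl}\ge0.3\Delta|S'|^2$.
3. Apply Ψ to each kept set $\lceil\log_2n\rceil+2$ times and return the results.

**Algorithm 1.** Start with $V=[n]$. For $H=n,n-1,\dots,K$, do the following.

1. Generate candidate sets from the labels within V.
2. Run Complete on each candidate.
3. Output every returned set of size H and delete it from V.

We use two kinds of candidates. *Path candidates* are built from the weights

$$X_{ij}=\frac{g(L_{ij})+\delta/r}{H\delta},\qquad g=\frac{\mu-\nu}{\mu+(r-1)\nu},\qquad\delta=\frac{\Lambda_1}{K}.$$

Let $\Gamma_{uj}$ be the sum of $X^P:=\prod_{e\in P}X_e$ over the self-avoiding paths P in V from u to j with $\ell=\lceil3\epsilon^{-1}\log n\rceil$ edges. The candidates are the sets $\{j:\hat\Gamma_{uj}\ge1/(4H)\}$ for $u\in V$, where $\hat\Gamma$ is a color-coding estimate of Γ. *Caterpillar candidates* serve for small clusters and are specified in Section 5.4.

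## 3. Theoretical Results

We begin with the recovery guarantee, which is proved in Section 5. Throughout, c denotes a universal constant and $c_\epsilon$ a constant depending only on ε.

**Theorem 1 (Main)** *Algorithm 1 outputs exactly the true clusters with probability at least $1-n^{-10}$ in each of the following cases.*

*(a) For some $\epsilon\in(0,1)$ we have $n\ge c_\epsilon$, $K\ge n^\epsilon$, and*

$$\Lambda_1\ge1+\epsilon,\qquad K\Delta\ge c_\epsilon\log n.\tag{5}$$

*Here the algorithm uses path candidates and a suitable $\gamma=\gamma(\epsilon)$, and runs in time $n^{O(1/\epsilon)}$.*

*(b) We have $n\ge c$, $K\le\sqrt n$ and $\Lambda\ge\log^{50}n$. Here it uses caterpillar candidates and $\gamma=1$, and runs in time $n^{O(\log K/\log\Lambda)}$.*

By (3), condition (1) implies $\Lambda_1\ge c\log n$, and hence (5) when c is large enough. In addition, $\Lambda_1$ can exceed $K\Delta/r$ by a factor of order r.

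No other choice of weights in Theorem 2 of Lim et al. (2017) closes this gap. Suppose $\Delta\le1$, and let w have mean gap $G=\mathbb E_\mu w-\mathbb E_\nu w>0$ and variances at most $\sigma^2$, with equality under μ or ν. Cauchy–Schwarz gives $G^2\le\Delta(2\sigma^2+G^2/2)$, so $G^2\le4\Delta\sigma^2$. Their hypotheses require $G^2\gtrsim\sigma^2n\log n/K^2$, which forces (1).

### 3.1 Converse Results

For the computational converse, let $r\ge2$ be an integer and assign the nodes to r clusters independently and uniformly. When $K\gg\log n$, all clusters have size $(1+o(1))K$ with high probability, so Theorem 1 also applies to this model.

A function has *coordinate degree* at most D if it is a sum of square-integrable functions, each depending on at most D labels. Examples are the degree-D polynomials in any bounded weights.

**Theorem 2 (Computational Converse)** *Let $\epsilon\in(0,1)$, $\theta\in[0,1]$ and $D\ge1$ satisfy*

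$$\Lambda_\theta\le1-\epsilon,\qquad c_\epsilon D^{19}\,\Lambda_\theta\, r^\theta/K\le1.$$

*Put $x=Y^*_{12}-1/r$. Then every f of coordinate degree at most D satisfies*

$$\mathbb E[fx]^2\le\frac{32}{\epsilon K}\,\mathbb E[f^2]\,\mathbb E[x^2].$$

The proof is in Appendix A. Two choices of θ match the two parts of Theorem 1.

- If $K\ge n^{1/2+\epsilon}$ and $\Lambda_1\le1-\epsilon$, estimators of degree $n^{\epsilon/10}$ have vanishing correlation with x. Thus the constant 1 in (5) is sharp.
- For any growing K, the choice $\theta=\theta_*$ rules out degrees up to order $\Lambda^{-1/19}$. Thus $\Lambda\le n^{-\epsilon}$ rules out a polynomial degree, while for $K\le\sqrt n$ the condition $\Lambda\ge n^\epsilon$ gives polynomial time.

Theorem 2 allows labels that are impossible inside clusters, as in planted coloring. It therefore removes the assumption of Chin et al. (2025) mentioned above. Like other low-degree bounds, it concerns a class of estimators and is only evidence about all efficient algorithms.

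The second condition in (5) is needed by every algorithm, up to its constant. This is familiar under regularity assumptions, and Appendix B proves it for general labels.

**Proposition 3 (Statistical Converse)** *Suppose r is an integer, $K\ge\log n$ and $K\Delta\le(\log n)/40$. Then every estimator fails with probability $1-o(1)$ on some partition into r clusters of size K.*

### 3.2 A Single Convex Program

We next strengthen the guarantee for program (4) alone. Let $W_{ij}=w(L_{ij})$, where $|w|\le b$ and $b>0$, with any diagonal entries in $[-b,b]$.

**Theorem 4 (General Weights)** *Program (4) has the unique solution $Y^*$ with probability at least $1-n^{-10}$ if*

$$-K\,\mathbb E_\nu w\ge c\big(b\log n+\sqrt{K\log n\,\mathrm{Var}_\nu w}\big),$$

$$K\,\mathbb E_\mu w\ge c\big(b\log n+\sqrt{K\log n\,\mathrm{Var}_\mu w}+\sqrt{n\,\mathrm{Var}_\nu w}\big).$$

In the second condition, Lim et al. (2017) multiply both variances by $n\log n$. Separating the variances, as Chen and Xu (2016) do for graphs, leads to different weights.

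**Corollary 5 (Skewed Weights)** *Let $\tau=1+r/\log n$, and let w be $(\mu-\nu)/(\mu+\tau\nu)$ minus the average of its means under μ and ν. The conclusion of Theorem 4 holds if $K\int(\mu-\nu)^2/(\mu+\tau\nu)\ge c\log n$. In particular, it holds if $\Lambda_1\ge3c\log n$.*

Both statements are proved in Appendix C.

## 4. Consequences and Applications

In this section $K\ge n^{1/2+\epsilon}$. A threshold is called *sharp* if Theorem 1(a) applies any fixed factor above it, and Theorem 2 applies with $D=n^{\epsilon/10}$ any fixed factor below it.

### 4.1 Gaussian Matrices with Missing Entries

Each pair is observed with probability s. An observed entry has law $N(u,1)$ inside clusters and $N(0,1)$ across them.

**Corollary 6 (Gaussian Labels)** *If $u>0$ is fixed and $K=o(n/\log n)$, the sharp threshold is $s(e^{u^2}-1)=n/K^2$. If $1\le u^2\le\frac23\log r$, polynomial-time exact recovery is possible when*

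$$s\ge c\max\{\log n/K,\ ne^{-u^2}/K^2\}.$$

**Proof** Let φ be the standard normal density and $R(y)=e^{uy-u^2/2}$. Then $\Lambda_1=Ks\int\phi\,(R-1)^2/(R+r-1)$, and $\Delta\asymp s$ in both cases. The first claim follows by dominated convergence. For the second, restrict the integral to $[2u-1,2u]$. There $e^{1/2}\le R\le r$ and $R^2\phi=e^{u^2}\phi(\cdot-2u)$, so $\Lambda_1\gtrsim Kse^{u^2}/r$. ∎

For example, take $K=n^{2/3}$ and $u^2=\frac29\log n$. Then $s\gtrsim n^{-5/9}$ suffices, whereas Corollary 10 of Lim et al. (2017) needs $s\gtrsim n^{-1/3}\log^2n$.

### 4.2 Time-varying Graphs

Let a label consist of T steps of a finite Markov chain, with initial laws $\mu_1,\nu_1$ and kernels $\mu(\cdot|l),\nu(\cdot|l)$. Define the vector $a(l)=\mu_1(l)^2/\nu_1(l)$ and the matrix $R(l,l')=\mu(l'|l)^2/\nu(l'|l)$.

**Corollary 7 (Markov Snapshots)** *Suppose the laws of the whole trajectory satisfy $\mu\le B\nu$ with $B=o(r/\log n)$. Then the sharp threshold is $a^\top R^{T-1}\mathbf1-1=n/K^2$.*

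**Proof** The left side equals $\chi^2=\int(\mu-\nu)^2/\nu$. The assumption gives $\Lambda_1=(1+o(1))K^2\chi^2/n$. It also gives $K\Delta\ge K\chi^2/(B+1)$, which is much larger than $\log n$ when $\Lambda_1\ge1$. ∎

Neither stationarity nor mixing is required.

## 5. Proof of Theorem 1

### 5.1 Notations

Let $V_H$ be the union of the clusters of size at most H. We say that S *captures* a cluster C if $|S\cap C|\ge\gamma\max(|S|,K)$. All estimates below are for sufficiently large n.

### 5.2 A Preliminary Lemma

The first step shows that capturing a cluster is enough.

**Lemma 8** *If $K\Delta\ge c_\gamma\log n$, the following holds with probability at least $1-n^{-11}$, simultaneously for all S. Complete(S) returns only true clusters, and it returns every cluster captured by S.*

**Proof** We have $\mathbb EA_{ij}=\Delta(Y^*_{ij}-1/2)$. The entries of $E=A-\mathbb EA$ are bounded by 2 and have variance at most Δ. Put $\eta=\gamma^3/3200$. With the stated probability,

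$$|y^\top Ey'|\le\eta\Delta N(N+K),\qquad\Big|\sum_{j\in C}E_{ij}\Big|\le\Delta|C|/8\tag{6}$$

for all N, all $y,y'\in\{0,\pm1\}^n$ with supports of size at most N, all nodes i and all clusters C. Indeed, Bernstein's inequality bounds the individual failure probabilities by $2e^{-\eta^2NK\Delta/c}$ and $2e^{-K\Delta/c}$, and there are at most $(2n+1)^{2N}$ pairs $(y,y')$. For $N\ge\gamma K/2$, the first bound in (6) is at most $\Delta N^2/100$.

*Kept sets become clusters.* Let $N=|S'|\ge\gamma K/2$. The sum tested in step 2 is within $\Delta N^2/100$ of

$$\Delta\Big(\sum_C|S'\cap C|^2-N^2/2\Big).\tag{7}$$

Hence a kept set has $|S'\cap C|\ge3N/4$ for some C. For every i, the sum $\sum_{j\in S'}\mathbb EA_{ij}$ then has the sign corresponding to membership in C, with margin $\Delta N/4$.

If Ψ misclassified $\lceil N/20\rceil$ nodes, their signed indicator y would give $|y^\top E\mathbf1_{S'}|\ge\Delta N^2/80$, contradicting (6). So $|\Psi(S')\triangle C|\le N/20\le|C|/8$.

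Now let $|S''\triangle C|=N\le|C|/8$ and $y'=\mathbf1_{S''}-\mathbf1_C$. By the second bound in (6), a node i misclassified by $\Psi(S'')$ has $|(Ey')_i|\ge\Delta|C|/4$. If $N=0$ there is no such node. Otherwise, $\lceil N/2\rceil$ such nodes would give $N\Delta|C|/8\le2\eta\Delta N|C|$, which is false. So each further application of Ψ halves the error, and step 3 returns C.

*Captured clusters are found.* Suppose S captures C, and restrict all matrices to S. Grothendieck's inequality states that $|\langle E,Y\rangle|\le2\max_{y,y'\in\{\pm1\}^S}y^\top Ey'$ whenever $Y\succeq0$ has diagonal at most 1. Optimality of $\hat Y$ therefore gives

$$\tfrac\Delta2\sum_{i,j}|\hat Y_{ij}-Y^*_{ij}|=\langle\mathbb EA,Y^*-\hat Y\rangle\le\langle E,\hat Y-Y^*\rangle\le8\eta\Delta|S|^2/\gamma.$$

Some row $i\in S\cap C$ thus has total error at most $16\eta|S\cap C|/\gamma^3$. Its rounded set differs from $S\cap C$ in at most $|S\cap C|/100$ nodes. By (7) this set is kept, and step 3 turns it into C. ∎

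The lemma applies in both parts of the theorem, by (5) and (3). It remains to prove the following statement.

**(★)** *Fix a cluster C, and let $H=|C|$ and $V=V_H$. With probability at least $1-n^{-12}$, some candidate captures C.*

Given (★) for every cluster, downward induction shows that $V=V_H$ at each stage and that the output is correct.

### 5.3 Proof of Part (a)

**Step 1: moments of the weights.** The definition of g gives $|g|\le1$ and

$$\mathbb E_\nu g=-\delta/r,\qquad\mathbb E_\mu g=\delta-\delta/r,\qquad\mathbb E_\mu g^2+(r-1)\mathbb E_\nu g^2=\delta.$$

Hence $\mathbb EX_{ij}=Y^*_{ij}/H$. Both $|X_{ij}|$ and $H(\mathbb E_\mu X^2+(r-1)\mathbb E_\nu X^2)$ are at most

$$\frac{1+\delta/r}{H\delta}\le\frac1{1+\epsilon}+\frac1n\le\rho:=1-\epsilon/3.$$

Note that $\rho^\ell\le1/n$. Set $M^{(1)}_{ij}=\mathbb EX_{ij}$, and $M^{(h)}_{ij}=\mathbb E|X_{ij}|^h$ for $h\ge2$. A node of V has at most H nodes in its cluster and at most $H(r-1)$ outside it. So for every $h\ge1$,

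$$\sum_{j\ne i}M^{(h)}_{ij}\le\rho^{h-1},\qquad M^{(h)}_{ij}\le\rho^{h-1}/H.\tag{8}$$

**Step 2: expectations.** Define

$$T=\sum_{u,j\in C}\Gamma_{uj},\qquad Q=\sum_{u\in C,\,j\in V}\Gamma_{uj}^2.$$

Only paths inside C have nonzero mean, so $\mathbb ET=H(H-1)\cdots(H-\ell)/H^\ell\ge0.9H$.

Expand $\mathbb EQ$ over pairs of paths $P,P'$ with the same endpoints. Pairs with $P=P'$ contribute at most $H\rho^\ell\le1$. Otherwise $P\cap P'$ consists of $k+1\ge2$ disjoint segments, possibly single nodes, with lengths $t_0,\dots,t_k$ in the order of P. Each path links the segments by k gaps.

Summing over its interior nodes, a gap contributes at most $1/H$, and contributes zero unless its ends share a cluster. Following P, the first node of each segment therefore has at most H choices. By (8), the rest of segment i contributes at most $\rho^{t_i}$. So one intersection pattern contributes at most $H^{1-k}\rho^{t_0+t_k}$.

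Given $k,t_0,t_k$, there are at most $(2\ell^4)^{k-1}$ patterns. One chooses the middle segment lengths, their order and orientation in $P'$, and all but one gap length in each path. Since $H\ge n^\epsilon$, we obtain

$$\mathbb EQ\le1+2(1-\rho)^{-2}.$$

**Step 3: concentration.** Let $q=\lceil66/\epsilon\rceil$, and expand $\mathbb E(Q-\mathbb EQ)^{2q}$ over 2q pairs of paths. A term vanishes unless every pair shares an edge with another pair. In a surviving term, the union graph thus has at most q components.

Let k be the cycle rank of the union, and let $h_e$ be the number of paths using e. By Hölder's inequality, the term is at most $4^q\prod_eM_e^{(h_e)}$ in absolute value.

Let y be the number of pairs that have no edge with $h_e=1$. Then $\sum_e(h_e-1)\ge\ell y$. For each other pair, $P\triangle P'$ lies in the cycle space and has an edge used by no other pair. These elements are linearly independent, so $k\ge2q-y$.

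Fix the isomorphism type of the tuple of paths, and root each component at a node that must lie in C. Apply the first bound of (8) along a spanning forest and the second on the other k edges. The type contributes at most

$$4^qH^{q-k}\rho^{\ell y}\le4^qH^{q-\max(k,2q)}\le4^qH^{-(q+k)/3}.$$

Cutting the union at path endpoints and at nodes of degree at least three leaves $O(q+k)$ pieces of length at most ℓ. Each of the 4q paths is a union of pieces. So there are at most $\ell^{c_\epsilon(k+1)}$ types of cycle rank k. Summing over k gives $\mathbb E(Q-\mathbb EQ)^{2q}\le n^{-21}$.

The same expansion for $T/H$ involves 2q single paths, and each type contributes at most $4^qH^{-q-k}$. By Markov's inequality, $T\ge0.8H$ and $Q\le\mathbb EQ+1$ with probability at least $1-n^{-20}$.

**Step 4: computation.** Color V uniformly with $\ell+1$ colors. A path has distinct colors with probability $\pi\ge e^{-\ell-1}$. The sum of $X^P/\pi$ over such paths is an unbiased estimate of $\Gamma_{uj}$. Dynamic programming over color sets computes it in time $2^\ell n^{O(1)}$.

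Since every $\mathbb E[X^PX^{P'}]$ is nonnegative, this estimate has second moment at most $\mathbb E\Gamma_{uj}^2/\pi$. Let $\hat\Gamma$ be the average over $\lceil n^{20}/\pi\rceil$ colorings. Its expected squared error, summed over the rows in C, is at most $n^{-20}\mathbb EQ$. Hence, with probability at least $1-n^{-12}$, the quantities formed from $\hat\Gamma$ satisfy $\hat T\ge H/2$ and $\hat Q\le Q_0$, where $Q_0$ depends only on ε.

**Step 5: a good row.** Let $S_u$ be the candidate of u. The bound on $\hat Q$ gives $\sum_{u\in C}|S_u|\le16Q_0H^2$. The entries in $C\times C$ that reach $1/(4H)$ sum to at least $H/4$, so Cauchy–Schwarz gives $\sum_{u\in C}|S_u\cap C|\ge H^2/(16Q_0)$.

Take $\gamma=1/(16Q_0(16Q_0+1))$. Then some u has $|S_u\cap C|\ge\gamma(|S_u|+H)$, which proves (★). ∎

### 5.4 Proof of Part (b)

**Step 1: reduction to a graph.** Write $\theta=\theta_*$, so that $r^\theta=K$, and let $\bar\nu=(\mu+(r-1)\nu)/r$. Labels with $\mu\le\nu$ contribute at most 2 to Λ. On the other labels $1\le\mu/\bar\nu\le r$, and their contribution is at most the integral of $\mu(\mu/\bar\nu)^\theta$.

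Splitting this range dyadically, we find $t=r^{a_0}$ with $a_0\in[0,1]$ such that $F=\{\mu\ge t\bar\nu\}$ satisfies

$$\mu(F)K^{a_0}\ge\frac{\Lambda-2}{2(1+\log_2r)}\ge\Lambda^{0.9},\qquad\nu(F)\le2\mu(F)/t.$$

Let $M=\lceil4\log K/\log\Lambda\rceil$. Since $\Lambda\le2K$, we have $\Lambda^{1/6}\le K^{1/M}\le\Lambda^{1/4}$. Also $M\le\log n$. Choose a multiple a of $1/M$ in $[a_0-2/M,\,a_0-1/M]$. As $K^{a_0}\ge\Lambda^{0.9}$, we have $0<a<1$.

Write $a=b/m$ in lowest terms, and put $k=K/\log^3n\ge\sqrt K$ and $p=k^{-a}$. Then

$$p\le\mu(F),\qquad k^{1/m}\ge\log^4n,\qquad G:=t/r^a\ge\log^8n.$$

Join i and j with probability $p/\mu(F)$ when $L_{ij}\in F$. The resulting graph has edge probability p inside clusters and at most $2p/t$ across them.

**Step 2: the candidates.** Put $e_i=\lfloor i/a\rfloor$. The caterpillar is a path $v_0v_1\cdots v_b$ with $e_i-e_{i-1}-1$ extra leaves attached to each $v_i$, $i\ge1$. It has $e_b=m$ edges. Since $e_b-e_{b-1}=\lceil1/a\rceil\ge2$, we may call one extra leaf at $v_b$ the *target*. The other leaves, including $v_0$, are the *seeds*.

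Let $N=\lfloor\log^2n\rfloor$. Form disjoint layers $U_{s,i}\subseteq V$, for $s\le N$ and $1\le i\le b$, with each node independently entering each layer with probability $k/H$. This is possible because $Nbk\le H$.

Given distinct nodes for the seeds and a further target j, remove these nodes from the layers. Trial s *succeeds* if the graph contains the caterpillar with these leaves and with $v_i\in U_{s,i}$ for $i\ge1$. Each choice of seeds yields one candidate, consisting of the seeds and all j with at least $N/4$ successes. The running time is $n^{O(M)}$.

By Chernoff's bound, with probability $1-n^{-\omega(1)}$ every layer has $k(1+O(\log^{-2}n))$ nodes of C, at most 2k nodes of any cluster, and at most 2kr nodes in all. Condition on such layers and fix seeds in C. For each j the trials are independent.

**Step 3: targets in C.** Let $R_0=\{v_0\}$. Let $R_i$ consist of the nodes of $C\cap U_{s,i}$ adjacent to some node of $R_{i-1}$ and to all extra leaves at $v_i$. Given the past, $|R_i|$ is binomial with success probability $(1-(1-p)^{|R_{i-1}|})p^{e_i-e_{i-1}-1}$.

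Put $x_i=i-ae_i$. Then $x_0=x_b=0$, and coprimality gives $1/m\le x_i\le a-1/m$ for $0<i<b$. As long as $|R_{i-1}|\le2k^{x_{i-1}}$, we have $p|R_{i-1}|\le2\log^{-4}n$. The conditional mean of $|R_i|$ is then

$$|R_{i-1}|\,k^{x_i-x_{i-1}}\big(1+O(\log^{-2}n)\big).$$

Inductively, for $i<b$ this mean is at least $\frac12\log^4n$. By Chebyshev's inequality, the relative deviation exceeds $\log^{-5/4}n$ with probability $O(\log^{-3/2}n)$. Over $b\le\log n$ steps, the accumulated relative error and the failure probability are both $o(1)$. The last mean is $1+o(1)$, so the trial succeeds with probability at least $1-e^{-1}-o(1)>1/2$.

**Step 4: targets outside C.** We bound the expected number of copies according to the set $O=\{i:v_i\notin C\}$. Since $k^bp^m=1$, we may divide by k for each $v_i$ with $i\ge1$ and by p for each edge. The nodes and edges inside C then contribute at most $1+o(1)$ in total.

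Consider a maximal run of h consecutive indices in O that touches e edges. If the run is $[i,i']$ with $i'<b$, then $e=e_{i'}-e_{i-1}+1$. If $i'=b$, then $e=m-e_{i-1}$. In both cases $ae\ge h$.

Sum over the nodes of the run as a path hanging from j if $i'=b$, and from $v_{i-1}$ otherwise. Each node with its path edge contributes at most $2kp+2kr\cdot2p/t\le6krp/t$. Each of the other $e-h$ edges has exactly one end in C and contributes at most $2p/t$. After normalization, the run contributes at most

$$r^h(6/t)^e=r^{h-ae}(6/G)^e\le(6/G)^h.$$

If $b\notin O$, the edge to j supplies a further factor of at most $2/t\le1$. The expected number of copies is therefore at most

$$(1+o(1))\big[2/t+(1+6/G)^b-1\big]=o(1).$$

By Hoeffding's inequality and a union bound over j, the candidate equals C with probability $1-n^{-\omega(1)}$. This proves (★). ∎

## 6. Conclusion

The computational difficulty of clustering from general labels is measured by the asymmetric divergence Λ. Several questions remain. We have not found the best constant in the information condition. For $K\le\sqrt n$ a polylogarithmic gap remains, and near it our algorithm takes quasi-polynomial time. We have also not treated unknown label distributions or bi-clustering.

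## Appendix A. Proof of Theorem 2

Let $z_i\in[r]$ be the cluster of i, and write Y for $Y^*$. A set of edges in a superscript denotes a product over that set. By approximation in $L^2$, we may assume that the summands of f are bounded. Put

$$\chi=\frac{r^\theta\Lambda_\theta}K=\int h,\qquad h=\frac{(\mu-\nu)^2}{\max(\mu,\nu)^{1-\theta}\,\bar\nu^{\theta}},\qquad\bar\nu=\frac{\mu+(r-1)\nu}r.$$

We will construct U with $\mathbb E[fU]=\mathbb E[fx]$ and a small second moment.

### A.1 Decomposing the Labels

Fix η small in terms of ε. If $c_\epsilon$ is large, then $\Delta\le\chi\le\eta^4$. Hence $B=\{|\mu-\nu|>\eta(\mu+\nu)\}$ has $(\mu+\nu)(B)\le\eta^2$. Let m be the normalized restriction of $\mu+\nu$ to $B^c$.

We generate each label from a *type*, independent of z, and an *observation*, whose law is $\mu'$ inside clusters and $\nu'$ across them.

- With probability $1-\eta$ the type is 0. Then $\mu'=[\mu1_{B^c}-(\eta-\mu(B))m]/(1-\eta)$, and $\nu'$ is defined likewise. The label is the observation.
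- Otherwise the type is a point $l\in B$, with density $\pi=\eta(\mu+\nu)/(\mu+\nu)(B)$. The observation is a bit with mean $p=\mu(l)/\pi(l)$ or $q=\nu(l)/\pi(l)$, both at most η. The label is l if the bit is 1, and a sample from m otherwise. We regard that sample as part of the type.

The resulting labels have laws μ and ν. If B is null, we use only type 0, with $\mu'=\mu$ and $\nu'=\nu$.

For type 0, each of $\mu,\nu,\mu',\nu'$ equals $(1+O(\eta))m$ on $B^c$. Moreover, $(1-\eta)(\mu'-\nu')/m$ is $(\mu-\nu)/m$ centered under m. Therefore

$$\chi_0:=\eta\chi+\int\frac{(\mu'-\nu')^2}{\min(\mu',\nu')}\le\eta\chi+(1+O(\eta))\int_{B^c}h.$$

Give an edge e of type 0 the numbers $s_e(1)=s_e(0)=1/\chi_0$. For the other types, set $s_e(1)=(1-\eta)p/(p-q)^2$ and $s_e(0)=(1-\eta)q/(p-q)^2$. Write

$$s_e=s_e(Y_e),\qquad\bar s_e=\mathbb E_zs_e,\qquad s_e^*=\max\{s_e(0),s_e(1)\},\qquad u_e=\bar s_e^{-\theta}(s_e^*)^{\theta-1}.$$

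The $u_e$ are independent functions of the types. The types in B contribute $(1-\eta)^{-1}\int_Bh$ to their mean, so

$$\chi':=\mathbb Eu_e\le(1+O(\eta))\chi.\tag{9}$$

Now condition on the types. Let $P_e\in\{\mu',\nu'\}$ be the law of the observation given z. Let $\xi_e$ be $s_e(\mu'-\nu')/P_e$ evaluated at the observation, with $\xi_e=0$ when $s_e=0$. Given z, the $\xi_e$ are independent and centered, with variances at most $s_e$.

Let $\Phi(y)$ be the mean of f when the observations are independent with laws $\nu'+y_e(\mu'-\nu')$. This is a multilinear polynomial of degree at most D, and

$$\mathbb E[f\mid z]=\Phi(Y),\qquad\mathbb E[f\xi^\beta\mid z]=s^\beta\,\partial_\beta\Phi(Y).\tag{10}$$

### A.2 Test Polynomials

Call a graph α *admissible* if it is connected, contains nodes 1 and 2, has no other leaves, and has at most D edges. Write $v_\alpha$ for its number of nodes, $k_\alpha=|\alpha|-v_\alpha+1$ for its cycle rank, and $Z_\alpha=\mathbb E_zs^\alpha$.

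Cut α at nodes 1 and 2 and at all nodes of degree at least three, and call the pieces *stretches*. Counting degrees shows that there are at most $3k_\alpha+1$ of them.

An admissible $\beta\subsetneq\alpha$ is a union of stretches. It has $k_\beta<k_\alpha$, since otherwise α would have a leaf outside β. Contracting β and counting degrees again, $\alpha\setminus\beta$ has at most $3(k_\alpha-k_\beta)$ stretches.

**Lemma 9** *For each admissible α there are a number $t_\alpha>0$ and a multilinear polynomial $\Phi_\alpha$ in $(y_e)_{e\in\alpha}$, with coefficient $\pm1$ on $y^\alpha$, such that for all admissible $\beta\subsetneq\alpha$,*

$$|\mathbb E[x\Phi_\alpha(Y)]|\le2(2D)^{4k_\alpha}Z_\alpha t_\alpha,\tag{11}$$

$$|\mathbb E[s^\beta\partial_\beta\Phi_\alpha(Y)]|\le(2D)^{4(k_\alpha-k_\beta)}Z_\alpha t_\alpha/t_\beta,\tag{12}$$

$$t_\alpha^2Z_\alpha\le r^{-(1+\theta)(v_\alpha-1)}u^\alpha.\tag{13}$$

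The lemma includes the case $Z_\alpha=0$, which occurs when conclusive labels contradict one another.

**Proof for $r<2D$.** Set $t_\alpha=\prod_{e\in\alpha}(r\bar s_e)^{-1}$, and define $t_\sigma$ in the same way for a stretch σ.

Let σ have ends i and j. The conditional mean $S_\sigma=\mathbb E[s^\sigma\mid z_i,z_j]$ depends only on $Y_{ij}$, and it averages to $\bar s^\sigma$ over independent ends. Choose a value $o\in\{0,1\}$ of $Y_{ij}$ at which $S_\sigma\ge\bar s^\sigma$, and put $\Phi_\sigma=y^\sigma-(1-o)r^{1-|\sigma|}$. Then

$$\big|\mathbb E[\Phi_\sigma(Y)\mid z_i,z_j]\big|=r^{1-|\sigma|}1\{Y_{ij}=o\}\le r\,t_\sigma S_\sigma.$$

A closed stretch is treated as an open one evaluated at $z_i=z_j$.

Let $\Phi_\alpha=\prod_\sigma\Phi_\sigma$. The stretches are independent given their ends. So the stretch counts give (12), and they give (11) when $k_\alpha\ge1$. If $k_\alpha=0$, then α is a path from 1 to 2, and $|\mathbb E[x\Phi_\alpha]|\le r^{-|\alpha|}=Z_\alpha t_\alpha$.

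Finally, $s_e^*\le r\bar s_e$. Using a spanning tree, this gives $Z_\alpha\le r^{k_\alpha}\bar s^\alpha$. It also gives $1/\bar s_e\le r^{1-\theta}u_e$. Hence $t_\alpha^2Z_\alpha\le r^{k_\alpha-(1+\theta)|\alpha|}u^\alpha$, which implies (13).

**Proof for $r\ge2D$.** Let $\alpha^+$ be the edges with $s_e(1)\ge s_e(0)$, and let $\alpha^-$ be the rest. Define

$$N_\alpha=\mathbb E[s^{\alpha^+}]\prod_{e\in\alpha^-}s_e(0),\qquad t_\alpha=r^{1-v_\alpha}/N_\alpha.$$

Clearly $Z_\alpha\le N_\alpha$. Expanding $s^{\alpha^+}$ in the $Y_e$ and using $\mathbb EY^\omega\ge r^{-|\omega|}$ gives $N_\alpha\ge\bar s^\alpha$. Restricting to constant z gives $N_\alpha\ge r^{1-v_\alpha}(s^*)^\alpha$. The geometric mean of these bounds, with weights θ and $1-\theta$, yields (13).

Choose $F\subseteq\alpha^-$ joining the components of $\alpha^+$ in a tree, where isolated nodes count as components. Set

$$\Phi_\alpha=y^{\alpha^+\cup F}\prod_{e\in\alpha^-\setminus F}(1-y_e).$$

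We use the random-cluster representation. The law of z tilted by $s^{\alpha^+}$ arises by drawing $\omega\subseteq\alpha^+$ from

$$\varphi(\omega)\propto r^{\#\text{components}(\omega)}\prod_{e\in\omega}(s_e(1)-s_e(0))\prod_{e\in\alpha^+\setminus\omega}s_e(0)$$

and giving the components of ω independent uniform values. Since $r\ge1$, increasing functions are nonnegatively correlated under φ. This is the FKG inequality (Grimmett, 2006, Theorem 3.8), which also holds with edge-dependent weights.

Let $\psi(\omega)$ be the product of $s_e(1)/s_e(0)$ over the edges $e\in\alpha^-$ whose ends are connected in ω. This function is decreasing, and edges of F never appear in it. Given ω, all remaining edges of $\alpha^-$ have $Y_e=0$ with probability at least $1-D/r\ge1/2$. Hence

$$Z_\alpha\ge\tfrac12N_\alpha\,\mathbb E_\varphi\psi.\tag{14}$$

Put $\kappa=(\alpha^+\cup F)\setminus\beta$. Under the coupling of ω and z,

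$$s^{\beta^-}\prod_{e\in\alpha^-\setminus(F\cup\beta)}(1-Y_e)\le\psi(\omega)\prod_{e\in\beta^-}s_e(0).$$

Also, $s^{\beta^+}Y^\kappa$ is a positive constant times $s^{\alpha^+}Y^\kappa$. The function $\mathbb E[Y^\kappa\mid\omega]=r^{\mathrm{rank}(\omega)-\mathrm{rank}(\omega\cup\kappa)}$ is increasing in ω, by submodularity of the graphic rank. So it is nonpositively correlated with ψ, and

$$\mathbb E[s^\beta|\partial_\beta\Phi_\alpha|]\le\mathbb E_\varphi\psi\cdot\mathbb E[s^{\beta^+}Y^\kappa]\prod_{e\in\beta^-}s_e(0)\le\mathbb E_\varphi\psi\cdot N_\beta\,r^{v_\beta-v_\alpha}.$$

The last step holds because κ connects every node outside β to β. By (14), the right side is at most $2Z_\alpha t_\alpha/t_\beta$, which proves (12). Taking β to be the single node 1, with $t_\beta=1$, and using $|x|\le1$ proves (11). ∎

### A.3 The Certificate

We choose coefficients $a_\beta$, for admissible β, so that

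$$\mathcal R(\Phi):=\mathbb E[x\Phi(Y)]-\sum_\beta a_\beta\,\mathbb E[s^\beta\partial_\beta\Phi(Y)]$$

vanishes on every monomial $y^\alpha$ with $|\alpha|\le D$. We use induction on $|\alpha|$, noting that only $\beta\subseteq\alpha$ enter $\mathcal R(y^\alpha)$.

If α is not admissible, the equation holds automatically, for one of three reasons.

- If α does not connect 1 and 2, the sum is empty and $\mathbb E[xY^\alpha]=0$.
- If α has a leaf outside $\{1,2\}$, with edge e, averaging over that leaf gives $\mathcal R(y^\alpha)=\mathcal R(y^{\alpha\setminus e})/r=0$.
- If 1 and 2 lie in a component $\alpha_0\ne\alpha$, then $\mathcal R(y^\alpha)=\mathcal R(y^{\alpha_0})\,\mathbb EY^{\alpha\setminus\alpha_0}=0$.

If α is admissible, the equation is equivalent by induction to $\mathcal R(\Phi_\alpha)=0$. In this equation $a_\alpha$ has coefficient $\pm Z_\alpha$. When $Z_\alpha>0$ we solve for $a_\alpha$. When $Z_\alpha=0$, all terms vanish by Lemma 9, and we set $a_\alpha=0$.

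By (11) and (12), the numbers $b_\alpha=|a_\alpha|/(t_\alpha(2D)^{4k_\alpha})$ satisfy $b_\alpha\le2+\sum_{\beta\subsetneq\alpha}b_\beta$. So $b_\alpha$ is at most twice the number of increasing chains of admissible graphs ending at α.

Such a chain is determined by recording, for each stretch, the cycle rank of the first member containing it. There are thus at most $(k_\alpha+1)^{3k_\alpha+1}\le D^{4k_\alpha}$ chains, and

$$|a_\alpha|\le2(2D)^{8k_\alpha}t_\alpha.$$

Put $U=\sum a_\alpha\xi^\alpha$. Given the types, (10) yields $\mathbb E[fU]=\mathbb E[fx]$, and orthogonality yields $\mathbb EU^2\le\sum a_\alpha^2Z_\alpha$.

An admissible graph with v nodes and cycle rank k is built from a path between 1 and 2 by adding k walks. Each walk starts at an existing node and stops when it first reaches a node already seen. Each has at most $(2D)^3$ choices of start, length and end. So there are at most $n^{v-2}(2D)^{3k}$ such graphs.

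Averaging over the types and using (13),

$$\mathbb EU^2\le\frac4n\sum_{v\ge2}\big(nr^{-1-\theta}\chi'\big)^{v-1}\sum_{k\ge0}\big((2D)^{19}\chi'\big)^k.$$

Since $nr^{-1-\theta}\chi=\Lambda_\theta$, the bound (9) and the hypotheses make the two ratios at most $1-\epsilon/2$ and $1/2$. Thus $\mathbb EU^2\le16/(\epsilon n)$. Cauchy–Schwarz and $\mathbb Ex^2\ge1/(2r)$ finish the proof. ∎

## Appendix B. Proof of Proposition 3

Fix a partition into equal clusters, and choose $m=\lfloor n^{1/4}\rfloor$ disjoint pairs of nodes, each meeting two clusters. Swap the memberships within each pair independently with probability 1/2.

If $r\ge2m$, take the chosen nodes from distinct clusters, so that all labels among them have law ν. Otherwise $K>n/(2m)$, and we take all pairs from the same two clusters. Since $\int(\sqrt\mu-\sqrt\nu)^2\le\Delta$, giving the labels among chosen nodes the law ν then costs only $O(m\sqrt\Delta)=o(1)$ in total variation.

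In either case, exact recovery requires solving m independent binary tests. Each test involves at most 4K labels whose laws differ, so its Hellinger affinity is at least $(1-\Delta/2)^{4K}\ge n^{-1/10}$. Its Bayes error is at least a quarter of the squared affinity. All tests are therefore correct with probability at most $(1-n^{-1/5}/4)^m=o(1)$. ∎

## Appendix C. Proofs of Theorem 4 and Corollary 5

Put $m=\mathbb E_\mu w$ and $m'=-\mathbb E_\nu w$. Let $\bar W$ equal m inside clusters and $-m'$ across them, and let $E=W-\bar W$. Let Π be the projection onto the orthogonal complement of the cluster indicators.

An entry of $E-\Pi E\Pi$ is a row average plus a column average minus the overall average of the corresponding block of E. By Bernstein's inequality and the hypotheses, these entries have magnitude at most $m/2$ inside clusters and $m'/2$ across them.

We also use a bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Consider a symmetric matrix of order at most n with independent centered entries bounded by 2b, and with row sums of variances at most $\sigma^2$. With probability at least $1-n^{-13}$, its norm is $O(\sigma+b\sqrt{\log n})$.

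Apply this to the cross-cluster part of E and to each diagonal block separately. The diagonal of E adds at most 2b. We get $E\preceq\frac m4\mathrm{diag}(K_i)$, where $K_i$ is the size of the cluster of i. For large c, all these events hold together with probability at least $1-n^{-10}$.

For feasible Y, let $d_{\rm in}$ and $d_{\rm out}$ be the sums of $|Y_{ij}-Y^*_{ij}|$ inside and across clusters. Since $\Pi Y^*=0$ and $\Pi Y\Pi\succeq0$,

$$\langle\Pi E\Pi,Y-Y^*\rangle=\langle E,\Pi Y\Pi\rangle\le\frac m4\sum_C\Big(|C|\sum_{i\in C}Y_{ii}-\sum_{i,j\in C}Y_{ij}\Big)\le\frac m4d_{\rm in}.$$

Also $\langle\bar W,Y-Y^*\rangle=-md_{\rm in}-m'd_{\rm out}$. Adding the three contributions gives

$$\langle W,Y-Y^*\rangle\le-\tfrac m4d_{\rm in}-\tfrac{m'}2d_{\rm out},$$

which is negative unless $Y=Y^*$. This proves Theorem 4.

For Corollary 5, let $d=\int(\mu-\nu)^2/(\mu+\tau\nu)$. Then $m=m'=d/2$, $|w|\le2$ and $\mathrm{Var}_\mu w+\tau\mathrm{Var}_\nu w\le d$. Since $n/\tau\le K\log n$, both hypotheses of Theorem 4 follow from $Kd\ge c\log n$. The last claim follows from $\tau\le3(r-1)$. ∎
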